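# Compressive Sensing of Motion in Noisy Random Textures: Logarithmic, Fourth-Root, or No Better Than a Thumbnail

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two overlapping $N$-pixel frames of a scene are compressed by a nonadaptive linear map. We determine, up to constant factors, how many measurements per frame reveal the motion between them. The scene is white Gaussian texture seen at a fixed signal-to-noise ratio. The motion has bounded range and lies in a closed connected group of planar affine maps containing the translations.

For an error of a sufficiently large constant number of pixels, only three answers occur over all such groups: $\Theta(\log N)$, $\Theta(N^{1/4})$ and $\Theta(N^{1/2})$. Translations give the first. Rigid motions give the second, attained by a binary folding matrix with at most three ones per column and a polylogarithmic-time decoder. Similarities and general affine maps give the third, and there no linear measurements beat a low-resolution thumbnail by more than a constant factor.

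For rigid motions, the exponent $1/4$ is also optimal for arbitrary images, when the task is to estimate all normalized cross-correlations to a small constant additive error.

## BACKGROUND

### 1. Field

This paper concerns inference from compressive measurements without reconstruction. The quantity sought is the camera motion between two frames, both of which are compressed before they are digitized.

### 2. Description of Background

Gardiner, Gupta, Indyk, Price, Rachlin and Yu [1] proposed navigating from *folds*, in which every pixel is added into one of a few buckets. The idea comes from work on sparse images [2]. They recover a translation from two folds of coprime sizes, with about $\sqrt N$ measurements. They estimate a rotation separately, from histograms of gradient directions. The evidence for both methods is experimental. A moving camera, however, shifts and turns at once, and may also approach the scene. Their work leaves open what this costs, and whether folding gives anything up against unrestricted measurements.

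Other approaches treat different problems.

- The smashed filter [3] and alignment by random projections [4] compare a compressed image with a known reference.
- Compressive shift retrieval [5] compresses both signals and finds a cyclic shift from a few Fourier coefficients. Sketches for distances under cyclic shifts appear in [6, 7], and Fourier sampling is used for streaming pattern matching in [8].
- Thirumalai and Frossard [9] fit motion to two compressed images by regularized optimization.
- Fourier–Mellin registration [10] handles rotation and zoom through a nonlinear function of the whole image. The accuracy limits in [11] also concern uncompressed images.

To our knowledge, no polynomial lower bound on the number of linear measurements was known for rigid or affine motion, and no $N^{1/4}$ scheme was known for rigid motion.

## SUMMARY

The frames have $n\times n$ pixels, $N=n^2$, and error is measured as a fraction of the frame width. The linear part of a motion moves spatial frequencies along orbits. Let $\kappa\in\{0,1,2\}$ be the least integer such that the orbits of dimension at most $\kappa$ span the plane.

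**Main Theorem.** *Fix a motion model and a correlation $\rho\in(0,1)$ between frames of white Gaussian texture (Definitions 2 and 3). There are constants $\varepsilon_0,C_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge C_0/\varepsilon$, the least number of nonadaptive linear measurements per frame that determine the motion to error $\varepsilon$ is as follows.*

| $\kappa$ | Examples (all include translation) | Error $\varepsilon$ | Error $C_0$ pixels | Attained by |
|---|---|---|---|---|
| 0 | translation only | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log N)$ | Fourier samples |
| 1 | rotation; zoom; shear; separate scaling of the two axes | $\Theta(\varepsilon^{-1/2})$ | $\Theta(N^{1/4})$ | binary matrix, at most 3 ones per column |
| 2 | rotation with zoom; area-preserving maps; all affine maps | $\Theta(\varepsilon^{-1})$ | $\Theta(N^{1/2})$ | a thumbnail |

The lower bounds are Theorem 7, and the upper bounds are Theorems 8, 10 and 15. Whenever the motion is more than a translation, a sparse binary matrix is therefore optimal among all real matrices, up to a constant factor. Theorem 16 treats arbitrary images under rigid motion.

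The exponents come from a birthday phenomenon. An orbit of dimension $\kappa$ at frequency $r$ contains about $r^\kappa$ distinguishable frequencies. Sets of $m$ frequencies measured in the two frames can be made to meet only when $m^2\gtrsim r^\kappa$. Our lower bound shows that no other choice of measurements escapes this count. Our folding scheme arranges the meetings using strips whose width is the square root of the wavelength.

The first row of the table is essentially known in the cyclic setting [5], and we include it for completeness. We also borrow coarse-to-fine registration [12], the parabolic scaling of curvelets [13], the baby-step giant-step pattern used in [6], and precision sampling [14]. Sampling along a circle of frequencies to detect rotation is familiar from magnetic resonance imaging [15].

## DETAILED DESCRIPTION

## 1. Class of Images and Definitions

**Definition 1.** Let $n$ be a power of two. The window $\Omega=[-\frac12,\frac12]^2$ is divided into pixels $Q_p$ of side $1/n$. An *image* is a linear combination of the orthonormal functions $\varphi_p=n\mathbf 1_{Q_p}$, identified with its coefficient vector. A *motion* is a map $g(u)=Hu+t$ with $\det H>0$. It acts unitarily on $L^2(\mathbb R^2)$ by
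$$U_gf(u)=(\det H)^{-1/2}f(g^{-1}u).$$
We put $\operatorname{dist}(g,g')=\max_{u\in\Omega}|gu-g'u|$.

**Definition 2.** A *motion model* consists of a closed connected subgroup $\mathsf H\subseteq GL_2(\mathbb R)$ and a compact neighborhood $\mathcal K$ of the identity in $\mathsf H$. Its motions are
$$\mathcal G=\{u\mapsto Hu+t:\ H\in\mathcal K,\ |t|\le 1/4\}.$$
Let $\mathfrak a$ be the Lie algebra of the transposed group $\mathsf H^T$. Then $\kappa$ is the least integer for which $\{\xi:\dim\mathfrak a\xi\le\kappa\}$ spans $\mathbb R^2$. For *rigid motions*, $\mathcal K=\mathsf H=SO(2)$.

**Definition 3.** Let $W,W'$ be independent Gaussian white noises, so that $W(f)$ is linear in $f$ and has law $N(0,\|f\|^2)$. For $g\in\mathcal G$ put
$$x(f)=W(f),\qquad y(f)=\rho\,W(U_gf)+\sqrt{1-\rho^2}\,W'(f).$$
The *frames* are $x=(x(\varphi_p))_p$ and $y=(y(\varphi_p))_p$. A *scheme* is a random real $m\times N$ matrix $A$, independent of the frames, together with a decoder that maps $(A,Ax,Ay)$ to an affine map $\hat g$. It has *error $\varepsilon$* if $\Pr[\operatorname{dist}(\hat g,g)\le\varepsilon]\ge2/3$ for every $g\in\mathcal G$.

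Each frame has independent standard Gaussian pixels. Their cross-covariance is $\rho M_g$, where $M_g[p,p']=\langle U_g\varphi_{p'},\varphi_p\rangle$. Nothing wraps around, so new content enters the window as the camera moves. We extend $x(\cdot)$ and $y(\cdot)$ complex-linearly, and then
$$\mathbb E\,y(b)\overline{x(a)}=\rho\langle U_gb,a\rangle .$$

Constants $c,C$, and those implicit in asymptotic notation, depend only on the model and $\rho$. We write $e(\theta)=e^{2\pi i\theta}$ and $\hat f(\xi)=\int f(u)e(-\xi\cdot u)\,du$. Fix $\tau>0$ such that every $g\in\mathcal G$ maps the disc $|u|\le2\tau$ into the disc $|u|\le3/8$.

A *$\delta$-net* is a maximal $\delta$-separated subset. Since $\operatorname{dist}$ comes from a norm on a six-dimensional space, a $\delta$-net has $O(\lambda^6)$ points in any ball of radius $\lambda\delta$, for $\lambda\ge1$.

**Fact 4 (Hanson–Wright, see [16]).** *Let $X,Y$ be centered, jointly Gaussian real vectors whose covariance matrices have operator norm $O(1)$. For any matrix $E$, the form $X^TEY$ has variance $O(\|E\|_F^2)$. It deviates from its mean by $\lambda$ or more with probability at most $2\exp(-c\min(\lambda^2/\|E\|_F^2,\ \lambda/\|E\|))$.*

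For complex vectors we apply this to real and imaginary parts.

## 2. Lower Bounds for All Linear Measurements

We first find a direction in the group that can be hidden by randomizing the motion.

**Lemma 5.** *Let $\kappa\ge1$. There are a nonzero $Z_0\in\mathfrak a$ and a random matrix $H$, supported in a compact subset of the interior of $\mathcal K$, such that for every $\eta\in\mathbb R^2$ and every disc $B$ of radius 1,*
$$\Pr[H^{-T}\eta\in B]\le C\,v(\eta)^{-\kappa},\qquad v(\eta)=1+|Z_0\eta|.$$

*Proof.* All parameters $s,s',s_i$ below are independent and uniform on $[0,\sigma]$, for a small constant $\sigma$. Probabilities are at most 1, so it suffices to prove the bound $C|Z_0\eta|^{-\kappa}$.

If $\kappa=1$, take any $Z_0\ne0$ and $H^{-T}=e^{sZ_0}$. The derivative of $s\mapsto e^{sZ_0}\eta$ stays within $|Z_0\eta|/2$ of $Z_0\eta$. The curve therefore spends time $O(1/|Z_0\eta|)$ in $B$.

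If $\kappa=2$, the cone $\Sigma=\{\xi:\dim\mathfrak a\xi\le1\}$ does not span the plane. It is thus $\{0\}$ or a line.

*Case $\Sigma=\{0\}$.* Take a basis $Z_1,\dots,Z_d$ of $\mathfrak a$ and $H^{-T}=\exp(\sum s_iZ_i)$. By compactness, each unit vector $\omega$ has indices $i,j$ with $|\det(Z_i\omega,Z_j\omega)|\ge c$. Fix the other parameters. For small $\sigma$, the derivative of $(s_i,s_j)\mapsto H^{-T}\omega$ is uniformly close to $(Z_i\omega,Z_j\omega)$, so this map is uniformly bi-Lipschitz. The probability is $O(|\eta|^{-2})$, and any $Z_0\neq0$ works.

*Case $\Sigma$ a line.* Choose orthonormal coordinates in which $\Sigma$ is the second axis. The set $\Sigma$ is invariant under $\mathsf H^T$, so every $Z\in\mathfrak a$ has the form
$$Z\eta=(a\eta_1,\ b\eta_1+d\eta_2).$$
Since $\Sigma\ne\mathbb R^2$, we have $\dim\mathfrak a\ge2$, and some $Z_1\in\mathfrak a$ has $a\ne0$.

We claim that the map $Z_0\eta=(0,\eta_1)$ lies in $\mathfrak a$. Otherwise $Z\mapsto(a,d)$ is a bijection from $\mathfrak a$ to $\mathbb R^2$. Commutators have $a=d=0$, so $\mathfrak a$ is abelian. The element with $(a,d)=(1,0)$ has two distinct eigenlines, and all of $\mathfrak a$ preserves them. Both then lie in $\Sigma$, a contradiction.

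Take $H^{-T}=e^{sZ_0}e^{s'Z_1}$. The first coordinate of $H^{-T}\eta$ is $e^{as'}\eta_1$. Given $s'$, the second is affine in $s$ with slope $e^{as'}\eta_1$. The probability is therefore $O(\eta_1^{-2})$. ∎

**Lemma 6.** *Let $g(u)=Hu+t$, with $H$ as in Lemma 5 and $t$ independent and uniform in $|t|\le1/4$. Let $h=e^{\delta Z_0^T}$ with $0<\delta\le1$. For all unit vectors $a,b\in L^2(\Omega)$,*
$$\mathbb E\,|\langle a,(U_{gh}-U_g)b\rangle|^2\le C\delta^\kappa .$$

*Proof.* Put $f=U_hb-b$. For fixed $H$, Plancherel's identity in the variable $t$ gives
$$\int_{\mathbb R^2}|\langle a,U_gf\rangle|^2\,dt=\int|\hat a(H^{-T}\eta)|^2\,|\hat f(\eta)|^2\,d\eta .$$
Because $a$ is supported in $\Omega$, the derivatives of $\hat a$ of order at most two have $L^2$ norm $O(1)$. Sobolev's inequality on each square $Q$ of the unit grid gives $\sum_Q\sup_Q|\hat a|^2=O(1)$. By Lemma 5, $\mathbb E|\hat a(H^{-T}\eta)|^2\le Cv(\eta)^{-\kappa}$. Hence
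$$\mathbb E|\langle a,U_gf\rangle|^2\le C\int v^{-\kappa}|\hat f|^2 .$$

Now $\hat f=F_\delta-F_0$, where $F_s(\eta)=e^{s\operatorname{tr}Z_0/2}\,\hat b(e^{sZ_0}\eta)$. Differentiating,
$$|\partial_sF_s(\eta)|\le Cv(\eta)\,\big(|\hat b|+|\nabla\hat b|\big)(e^{sZ_0}\eta).$$
Since $b$ is supported in $\Omega$, we have $\|\nabla\hat b\|=O(1)$. Integrating over $s\in[0,\delta]$ gives $\|\hat f/v\|\le C\delta$, which settles $\kappa=2$. For $\kappa=1$, use $\int|\hat f|^2/v\le\|\hat f\|\,\|\hat f/v\|\le 2C\delta$. ∎

**Theorem 7.** *For $\varepsilon\le\varepsilon_0$ and every $n$, a scheme with error $\varepsilon$ has $m=\Omega(\log(1/\varepsilon))$ if $\kappa=0$, and $m=\Omega(\varepsilon^{-\kappa/2})$ if $\kappa\ge1$.*

*Proof.* Condition on $A$, and replace its rows by an orthonormal basis $a_1,a_2,\dots$ of their span. This loses no information. The observation is then centered Gaussian with covariance
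$$\Gamma_g=\begin{pmatrix}I&\rho C_g\\ \rho C_g^T&I\end{pmatrix},\qquad C_g[i,j]=\langle a_i,U_ga_j\rangle .$$
Since $\|C_g\|\le1$, the eigenvalues of $\Gamma_g$ lie in $[1-\rho,2]$.

Suppose $\kappa\ge1$. The Kullback–Leibler divergence between the observations under $g$ and $gh$ is $\frac12\sum(\lambda_i-1-\ln\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Gamma_{gh}^{-1/2}\Gamma_g\Gamma_{gh}^{-1/2}$. They are bounded away from zero, so the divergence is $O(\|C_g-C_{gh}\|_F^2)$. By Lemma 6 and Pinsker's inequality, the total variation distance, averaged over $g$ and $A$, is $O(m\delta^{\kappa/2})$.

Choose $\delta=C\varepsilon$ so that $\operatorname{dist}(g,gh)>2\varepsilon$ always. For small $\varepsilon$, both motions lie in $\mathcal G$. A scheme with error $\varepsilon$ distinguishes them with advantage $1/3$, so $m\delta^{\kappa/2}\ge c$.

Suppose $\kappa=0$. Draw $t$ uniformly from a $3\varepsilon$-separated set of size $\Omega(\varepsilon^{-2})$. The divergence of $N(0,\Gamma_g)$ from $N(0,I)$ is at most $\frac m2\ln\frac1{1-\rho^2}$. This bounds the mutual information between $t$ and the observation, and Fano's inequality finishes the proof. ∎

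## 3. Compressive Translation Determination

The case $\kappa=0$ occurs exactly when $\mathsf H$ is trivial.

**Theorem 8.** *For translations, $O(\log(1/\varepsilon))$ measurements give error $\varepsilon$ when $\varepsilon\le\varepsilon_0$ and $n\ge C_0/\varepsilon$.*

*Proof.* Put $r=\lceil1/\varepsilon\rceil$. Draw $L=\lceil C\log r\rceil$ independent uniform frequencies $\xi_l\in\{-r,\dots,r\}^2$. They are distinct with probability $1-o(1)$. Let $f_l$ be the complex image obtained by evaluating $e(\xi_l\cdot u)$ at pixel centers, and measure its real and imaginary parts. Distinct frequencies give orthonormal $f_l$, and
$$\mathbb E\,y(f_l)\overline{x(f_l)}=\rho\,\alpha\,e(-\xi_l\cdot t)+O(r/n),$$
where $\alpha=\operatorname{area}(\Omega\cap(\Omega+t))\ge9/16$. Output the point $t'$ of a $1/(100r)$-net that maximizes
$$T(t')=\frac1L\sum_l\operatorname{Re}\Big(e(\xi_l\cdot t')\,y(f_l)\overline{x(f_l)}\Big).$$

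Apply Fact 4, Hoeffding's inequality and a union bound over the $O(r^2)$ net points. With probability $0.9$, every $T(t')$ is within $\rho\alpha/10$ of $\rho\alpha\,\mathbb E_\xi\cos(2\pi\xi\cdot(t'-t))$. The last expectation is at least $0.99$ at the net point nearest to $t$. It is a product of two normalized Dirichlet kernels, and is at most $1/2$ when $|t'-t|>1/r$. ∎

## 4. Motion Determination from a Thumbnail

Let $K\le n$ be a power of two. The *$K\times K$ thumbnail* consists of the sums of the pixels in $K^2$ equal square blocks. After normalization, the thumbnails have exactly the law of two frames with $n=K$. In this section $M_g$ refers to that resolution.

**Lemma 9.** *Let $K$ exceed a suitable constant. For $g,g'\in\mathcal G$ and $D=K\operatorname{dist}(g,g')$,*
$$cK\min(1,D)\le\|M_g-M_{g'}\|_F\le CKD .$$

*Proof.* Rescale so that pixels are unit squares. Then $M_g=(\det H)^{1/2}V_g$, where $V_g[p,p']=\operatorname{area}(Q_{p'}\cap g^{-1}Q_p)$. Each column of $V_g$ has $O(1)$ nonzero entries. Columns of pixels inside the central disc $|u|\le2\tau K$ sum to 1. The determinant factors of $g$ and $g'$ differ by $O(D/K)$, which contributes $O(D)$ to the Frobenius norm.

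If $D\le1$, there are $O(K^2)$ relevant entries, and each changes by $O(D)$. If $D>1$, use $\|M_g\|_F\le K$. This proves the upper bound.

The affine map $u\mapsto gu-g'u$ has gradient $O(D/K)$. By equivalence of norms, it has size at least $cD$ somewhere in $|u|\le\tau K$. Hence, on some disc of radius $cK$ inside the central disc, one of its coordinates has constant sign and size at least $cD$. Say $(gu)_1-(g'u)_1\ge cD$ there.

If $D$ exceeds a large constant, then for each of the $\Omega(K^2)$ pixels in this disc, the columns of $M_g$ and $M_{g'}$ have disjoint supports and norm at least $c$. The lower bound follows.

Otherwise, pack the disc with $\Omega(K^2)$ disjoint squares $B$ of $\ell\times\ell$ pixels. Take the constant $\ell$ large enough that $g'B$ contains a whole pixel. Then
$$\int_B\big(\lfloor(gu)_1\rfloor-\lfloor(g'u)_1\rfloor\big)\,du\ge cD .$$
Indeed, the integrand is nonnegative, and it is at least 1 whenever $(g'u)_1$ lies within $cD$ below an integer. The integral also equals
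$$\sum_{Q_{p'}\subset B}\ \sum_p\,(p_1-p_B)\,(V_g-V_{g'})[p,p'] .$$
Here $p_1$ is the abscissa of the left edge of $Q_p$, and $p_B$ is arbitrary because the columns sum to 1. Choose $p_B$ near the abscissas of $gB$. There are then $O(1)$ nonzero terms, with $O(1)$ coefficients. So the columns belonging to $B$ contribute at least $cD^2$ to $\|V_g-V_{g'}\|_F^2$. Summing over $B$ gives $\|V_g-V_{g'}\|_F\ge cKD$, which dominates the $O(D)$ correction. ∎

**Theorem 10.** *In every motion model, the $K\times K$ thumbnails determine $g$ within distance $O(K^{-2})$ with probability $0.99$. In particular, $O(1/\varepsilon)$ measurements give error $\varepsilon$ when $n\ge C_0/\varepsilon$.*

*Proof.* We may assume that $K$ is large. Write $x,y$ for the normalized thumbnails. Output the point $g'$ of a $K^{-2}$-net of $\mathcal G$ that maximizes
$$x^TM_{g'}y-\tfrac\rho2\|M_{g'}\|_F^2 .$$
Let $g_0$ be a net point nearest to $g$. By Lemma 9, $\|M_g-M_{g_0}\|_F=O(1)$.

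Consider a net point $g'$ with $\operatorname{dist}(g',g_0)=\lambda K^{-2}$. Put $E=M_{g'}-M_{g_0}$ and $F=\|E\|_F$. Since $\lambda=O(K^2)$, Lemma 9 gives $F\ge c\min(K,\lambda)\ge c'\sqrt\lambda$. The score of $g'$ minus the score of $g_0$ has mean
$$\rho\langle M_g-M_{g_0},E\rangle-\rho F^2/2\le-\rho F^2/4$$
once $\lambda\ge\lambda_0$, a large constant. By Fact 4, this difference is nonnegative with probability at most $2e^{-c\sqrt\lambda}$. The total failure probability is $O(\sum\lambda^6e^{-c\sqrt\lambda})$, summed over dyadic $\lambda\ge\lambda_0$. It is below $0.01$ for large $\lambda_0$. ∎

## 5. Motion Determination by Folding along Strips

Throughout this section $\kappa=1$. For rigid motions, the construction can be pictured as follows. To examine wavelength $1/r$, cut the first frame into parallel strips of width about $r^{-1/2}$. Cut the second into a fan of about $\sqrt r$ such strips, with different directions. Fold each strip along its length with period $1/r$. Whatever the motion, some strip of the fan lands along the parallel strips. The phase between their folds then measures the displacement along the strip.

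We will choose a small constant $\beta\le\tau$, and afterwards a large integer $L_0$. Until the final count of rows, implicit constants depend on neither.

### Directions and Curves

Choose two independent unit vectors $\xi$ with $\dim\mathfrak a\xi=1$, called *directions*. They exist: some basis has $\dim\mathfrak a\xi\le1$ for both members and equality for at least one, and if the other has dimension 0 we add the first to it. For each direction choose $Z\in\mathfrak a$ such that $\omega=Z\xi$ is a unit vector. Put $\sigma=c\beta$, with $c$ small.

**Lemma 11.** *Each direction $\xi$ has a finite list of curves $\gamma:[-\sigma,\sigma]\to\mathbb R^2$, with $|\gamma'|=\Theta(1)$ and $|\gamma|,|\gamma''|=O(1)$, with the following property. For every $H\in\mathcal K$ and $0<w\le1$, some curve and some $s\in w\mathbb Z\cap[-\sigma,\sigma]$ satisfy*
$$H^{-T}\gamma(s)=\xi+O(w)\,\omega+O(w^2),\qquad H^{-T}\gamma'(s)=\lambda\omega+O(w),\qquad|\lambda|=\Theta(1).\tag{1}$$

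*Proof.* The Lie algebra of the stabilizer of $\xi$ in $\mathsf H^T$ is complementary to $\mathbb RZ$. Hence the products $e^{s_0Z}S$, with $|s_0|<\sigma$ and $S$ in the stabilizer, cover a neighborhood of the identity. By compactness, there is a finite list of matrices $G\in\mathcal K^T$ such that each $H^T\in\mathcal K^T$ equals some $Ge^{s_0Z}S$.

Take the curves $\gamma(s)=Ge^{sZ}\xi$. Then $H^{-T}\gamma(s_0)=\xi$, and
$$H^{-T}\gamma'(s_0)=(S^{-1}ZS)\xi\in\mathfrak a\xi=\mathbb R\omega .$$
Round $s_0$ toward zero to a multiple of $w$, and apply Taylor's theorem. ∎

Let $P$ bound the length of both lists.

### The Measurement Matrix

Put $J=\lceil\log_2(1/\varepsilon)\rceil$. Let $j_0$ be the least integer with $2^{j_0}\ge(L_0(J+1)^{10})^4$. For small $\varepsilon$ we have $j_0\le J/2$. At each *scale* $j\in[j_0,J]$ put
$$r=2^j,\quad w=r^{-1/2},\quad L=L_0(J-j+1)^{10},\quad k=L^3,\quad q=\frac1{12P(J-j+1)^2}.$$
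The quantity $kr$ is at most a constant times $2^J$ at every scale. So for large $L_0$ and $C_0$,
$$L\ge\beta^{-2},\qquad r\ge L^4,\qquad n\ge kr.\tag{2}$$

A *fold* assigns pixels to buckets according to their centers $u$. We use two kinds.

**Parallel folds.** For each scale and direction $\xi$, put
$$\pi(u)=(\omega\cdot u/w,\ \ \omega^\perp\cdot u,\ \ r\,\xi\cdot u).$$
The bucket of $u$ is $(\lfloor k\pi_1\rfloor,\ \lfloor k\pi_2\rfloor,\ \lfloor k\pi_3\rfloor\bmod k)$. There are $O(k^3/w)$ buckets.

**Fan folds.** Fix a scale, a direction, one of its curves $\gamma$, and a *landmark* $z\in\{(0,0),(\tau,0),(0,\tau)\}$. For $s\in w\mathbb Z\cap[-\sigma,\sigma]$, let $\nu_s$ be a unit vector perpendicular to $\gamma'(s)$. Define the strip
$$R_s=\{u:\ |\gamma'(s)\cdot(u-z)-s|\le w/8,\quad|\nu_s\cdot(u-z)|\le\beta/2\}.$$
These strips lie within distance $\beta$ of $z$. They are disjoint, because for such $u$ the function $s\mapsto s-\gamma'(s)\cdot(u-z)$ has derivative at least $1/2$.

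Cut $R_s$ crosswise into $L$ congruent rectangles $R_{s,l}$. A pixel with center $u\in R_{s,l}$ has bucket $(s,\ l,\ \lfloor kr\gamma(s)\cdot u\rfloor\bmod k)$. Other pixels are unused. There are $O(Lk/w)$ buckets.

**Thinning.** Each pixel selects at most one parallel fold and at most one fan fold. All selections are independent, including the two made by one pixel. A given fold at scale $j$ is selected with probability $q$, which is possible because $\sum_j6Pq<1$.

The matrix $A$ has one row for each bucket of each fold. That row sums the pixels in the bucket that selected the fold. We append a thumbnail with $O(2^{j_0})$ cells, large enough that Theorem 10 gives distance $2^{-j_0}/16$. Thus $A$ is binary, with at most three ones per column.

### Recovery

Let $\mathcal N_j$ be a $2^{-j}/8$-net of $\mathcal G$. Fix a scale, a direction, a landmark, and a current estimate $g'\in\mathcal N_j$ with linear part $H$. Choose $\gamma$ and $s$ by Lemma 11, and put
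$$b_l(u)=\mu\,\mathbf 1_{R_{s,l}}(u)\,e(r\gamma(s)\cdot u),\qquad a_l=U_{g'}b_l,\qquad l=1,\dots,L.$$
Here $\mu^2=1/\operatorname{area}(R_{s,l})=\Theta(L/(\beta w))$. Both families are orthonormal and supported in $\Omega$.

Lemma 12 below supplies approximations $\tilde a_l$ and $\tilde b_l$ that are constant on the buckets of the corresponding parallel fold and fan fold. Let $\chi$ and $\chi'$ be the indicator functions of the pixels that selected these two folds. From $Ax$ and $Ay$ the decoder can compute
$$T=\frac1{q^2L}\sum_{l=1}^Ly(\chi'\tilde b_l)\,\overline{x(\chi\tilde a_l)} .$$
It proceeds as follows.

1. Estimate $g$ from the thumbnails, and let $g'$ be the nearest point of $\mathcal N_{j_0}$.
2. At the current scale $j$, compute $T$ for both directions and all three landmarks.
3. Find the affine map $\hat g$ satisfying the six equations $\xi\cdot\hat gz=\xi\cdot g'z-\arg(T)/(2\pi r)$. Replace $g'$ by the point of $\mathcal N_{j+1}$ nearest to $\hat g$.
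4. Repeat Steps 2 and 3 through scale $J$, and output $g'$.

### Analysis

**Lemma 12.** *There are complex images $\tilde a_l,\tilde b_l$, bounded by $O(\mu)$, with*
$$\|a_l-\tilde a_l\|^2+\|b_l-\tilde b_l\|^2=O(L/(\beta k)).$$
*Each $\tilde a_l$ is constant on the buckets of the parallel fold. Each $\tilde b_l$ is constant on the buckets of the fan fold and zero on unused pixels.*

*Proof.* On a pixel with center $u\in R_{s,l}$, let $\tilde b_l=\mu\,e(\lfloor kr\gamma(s)\cdot u\rfloor/k)$. Let it be zero elsewhere. Since $n\ge kr$, the error on $R_{s,l}$ is $O(\mu/k)$, apart from a boundary layer of area $O(1/n)=O(w/k)$. The squared error is $O(\mu^2w/k)=O(L/(\beta k))$.

Points $u$ of $g'R_{s,l}$ satisfy $|H^{-T}\gamma'(s)\cdot(u-g'z)-s|\le w/8$. By (1), $\omega\cdot u$ therefore ranges over an interval of length $O(w)$. So in the coordinates $(\pi_1,\pi_2)$, the support of $a_l$ is a convex set $E$ of diameter $O(1)$.

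Again by (1), the frequency of $a_l$ is $r\xi+O(1/w)\,\omega+O(1)$. Hence
$$a_l=\mu(\det H)^{-1/2}\,\mathbf 1_E(\pi_1,\pi_2)\;e(\pi_3+\alpha_1\pi_1+\alpha_2\pi_2+\alpha_0),$$
with $\alpha_1,\alpha_2=O(1)$. Define $\tilde a_l$ by the same formula, with $\pi$ evaluated at the pixel center and rounded down to multiples of $1/k$. The result depends only on the bucket.

Each coordinate of $\pi$ has changed by $O(1/k)$. So the error is $O(\mu/k)$ on $E$, apart from an $O(1/k)$-neighborhood of $\partial E$. That neighborhood has area $O(w/k)$ in the original coordinates, and the same bound on the squared error follows. ∎

**Lemma 13.** *If $g'$ is fixed and $\operatorname{dist}(g,g')\le1/(4r)$, then*
$$\mathbb ET=\rho\,e\big(-r\xi\cdot(gz-g'z)\big)+O(\beta).$$

*Proof.* The masks $\chi,\chi'$ are independent and have mean $q$ on $\Omega$. Thus $\mathbb ET=\frac\rho L\sum_l\langle U_g\tilde b_l,\tilde a_l\rangle$. By Lemma 12 and (2), removing the tildes changes this by $O(\beta)$.

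Put $h=g'^{-1}g$. A change of variables gives
$$\langle U_gb_l,a_l\rangle=(\det h)^{1/2}\mu^2\int_{R_{s,l}\cap h^{-1}R_{s,l}}e\big(-r\gamma(s)\cdot(hu-u)\big)\,du .$$
The determinant of the linear part of $h$ is $1+O(1/r)$. The domain of integration omits area $O(1/r)$ from $R_{s,l}$, which costs $O(\mu^2/r)=O(Lw/\beta)=O(\beta)$ by (2).

Finally, $hu-u=H^{-1}(gu-g'u)$. For $|u-z|\le\beta$, (1) gives
$$r\gamma(s)\cdot(hu-u)=r(\xi+O(w))\cdot\big(gz-g'z+O(\beta/r)\big)=r\xi\cdot(gz-g'z)+O(\beta).\qquad∎$$

**Lemma 14.** *For fixed $g'$, $\operatorname{Var}T=O(1/(q^4L))$.*

*Proof.* By Lemma 12, $\sum_l\|a_l-\tilde a_l\|^2=O(L^2/(\beta k))=O(1)$. So the Gram matrix of the $\tilde a_l$ has norm $O(1)$, and multiplying by $\chi$ cannot increase this norm. The same holds for the $\chi'\tilde b_l$. By Fact 4, the variance of $T$ given the masks is $O(1/(q^4L))$.

The conditional mean has the form $\frac\rho{q^2L}\sum_{p,p'}\chi_p\chi'_{p'}c_{pp'}$. Here $c_{pp'}=O(L\mu^2/n^2)$, and $c_{pp'}=0$ unless $gQ_{p'}$ meets $Q_p$. There are $O(n^2)$ nonzero terms, and each is independent of all but $O(1)$ others. The variance of the conditional mean is therefore
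$$O\Big(\frac{\mu^4}{q^4n^2}\Big)=O\Big(\frac{L^2r}{\beta^2q^4n^2}\Big)=O\Big(\frac1{q^4L}\Big),$$
where the last step uses $r/n^2\le k^{-2}$ and $L\ge\beta^{-2}$. ∎

**Theorem 15.** *If $\kappa=1$, $\varepsilon\le\varepsilon_0$ and $n\ge C_0/\varepsilon$, a random binary matrix with $O(\varepsilon^{-1/2})$ rows and at most three ones per column gives error $\varepsilon$.*

*Proof.* The estimate $g'$ depends on the data, so we control all of its possible values at once. Only $O(1)$ points of $\mathcal N_j$ lie within $2^{-j}/4$ of $g$. By Lemma 14 and Chebyshev's inequality, the probability that $|T-\mathbb ET|>\beta$ for any such point, direction, landmark or scale is
$$O\Big(\sum_j\frac{P^4}{\beta^2L_0(J-j+1)^2}\Big).$$
This is below $0.01$ for large $L_0$. Assume that no such deviation occurs and that the thumbnail estimate succeeds.

We show by induction that $\operatorname{dist}(g,g')\le2^{-j}/4$ on entering scale $j$. Rounding a map within $2^{-j}/16$ of $g$ to the nearest point of $\mathcal N_j$ gives distance at most $(\frac2{16}+\frac18)2^{-j}=2^{-j}/4$. This establishes the claim at $j_0$.

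At scale $j$ we have $|r\xi\cdot(gz-g'z)|\le1/4$, so the phase in Lemma 13 is unambiguous. Each of the six numbers $\xi\cdot gz$ is thus recovered within $O(\beta/r)$. These numbers are linear coordinates on the space of affine maps. Hence $\operatorname{dist}(\hat g,g)=O(\beta/r)$, which is at most $2^{-(j+1)}/16$ for small $\beta$. Rounding completes the induction, and the output is within $\varepsilon$ of $g$.

With $\beta$ and $L_0$ now fixed, the number of rows is
$$O(2^{j_0})+\sum_{j\le J}O\big((J-j+1)^{90}\,2^{j/2}\big)=O(2^{J/2}).\qquad∎$$

Theorems 7, 8, 10 and 15 together prove the Main Theorem.

### Analysis of Complexity

For rigid motions, take the nets to be grids in angle and translation. Rounding, and choosing $\gamma$ and $s$, then cost $O(1)$ operations. The thumbnail has $J^{O(1)}$ cells, so exhaustive search in Step 1 costs $J^{O(1)}$. Each $\tilde a_l$ or $\tilde b_l$ involves $O(k^3)=J^{O(1)}$ buckets, with the explicit coefficients of Lemma 12. Given random access to the measurements, decoding takes $(\log(1/\varepsilon))^{O(1)}$ arithmetic, rounding and trigonometric operations.

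## 6. Rigid Motion of Arbitrary Images

Two arbitrary images need not determine a motion. They always determine the cross-correlation that a matched filter would maximize. We show that it can be estimated with the same exponent.

**Theorem 16.** *For $n\ge2$ and $0<\alpha<1/2$, there is a random real matrix with $N^{1/4}(\alpha^{-1}\log N)^{O(1)}$ rows with the following property. For any two images $f,f'$, with probability $0.9$, their measurements determine $\langle f,U_gf'\rangle$ within $\alpha\|f\|\|f'\|$ simultaneously for all rigid motions $g$ of the plane. For a sufficiently small constant $\alpha$, any such matrix has $\Omega(N^{1/4})$ rows.*

*Proof.* A constant number of Gaussian rows estimates both norms within a factor of 2, with probability $0.99$. By rescaling, we may assume that both norms lie in $[\frac14,1]$. It suffices to achieve error $O(\alpha)$.

*Step 1: continuity.* For rigid $g,g'$ and any image $f$,
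$$\|U_gf-U_{g'}f\|^2\le Cn\operatorname{dist}(g,g')\|f\|^2.\tag{3}$$
This is trivial when $\operatorname{dist}(g,g')>1/n$. Otherwise, $f$ and its displaced copy differ only within distance $\operatorname{dist}(g,g')$ of pixel boundaries. There, both are bounded by neighboring pixel values.

The correlation vanishes for $|t|>2$. By (3), it suffices to treat a net of $(n/\alpha)^{O(1)}$ motions. By taking medians over $O(\log(n/\alpha))$ repetitions, it suffices to succeed with probability $0.9$ for one fixed $g$, using rows that do not depend on $g$.

*Step 2: decomposition into annuli.* Put $J=\lceil n/\alpha\rceil$. Averaging (3) over translations in $[-1/J,1/J]^2$ shows that $\int_{|\xi|\ge J}|\hat f|^2=O(\alpha)$, and likewise for $f'$. Let $P_j$ project onto the frequencies $j-1\le|\xi|<j$, for $1\le j\le J$. These projections commute with $U_g$.

Let $E_j$ consist of the real functions whose Fourier transforms vanish off the $j$-th annulus and, on its intersection with each unit grid square, are polynomials of degree at most $D$. Since $f$ is supported in $\Omega$, the Taylor polynomial of $\hat f$ at the center of a square has error at most $\pi^{D+1}/(D+1)!$ on that square.

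Take $D=O(\log J)$, and let $\Pi_j$ project onto $E_j$. Then $\|P_jf-\Pi_jf\|\le J^{-2}$, the same holds for $f'$, and $\dim E_j\le d=O(J\log^2J)$. With $B_j=\Pi_jU_g\Pi_j$ and $c_j=\langle f,B_jf'\rangle$, we get
$$\langle f,U_gf'\rangle=\sum_jc_j+O(\alpha),\qquad\sum_j|c_j|\le1,\qquad\|B_j\|\le1,\qquad\|B_j\|_F^2\le d.$$

*Step 3: one trial.* Put $\delta=c\alpha^2$. Draw independent uniform $u_j\in(0,1)$, and set
$$z=\sum_ju_j^{-1/2}\Pi_jf,\qquad z'=\sum_ju_j^{-1/2}\Pi_jf' .$$
Then $\langle z,B_jz'\rangle=c_j/u_j$. All $u_j$ exceed $\delta/J$ except with probability $\delta$. Truncating there and applying Markov's inequality shows that, with probability $1-3\delta$,
$$\|z\|^2,\ \|z'\|^2\le\Lambda:=\delta^{-1}\ln(J/\delta).$$

Let $S,S'$ be independent $k$-row matrices on $\bigoplus E_j$ with independent $N(0,1/k)$ entries. The vectors $Sz$ and $S'z'$ are linear measurements of the images, and we include both sets of rows in the matrix. The vector $S^TSz-z$ has mean zero and covariance
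$$(\|z\|^2I+zz^T)/k\preceq(2\Lambda/k)I .$$
So $\langle S^TSz,\ B_jS'^TS'z'\rangle$ has mean $c_j/u_j$ and variance at most $4\Lambda^2/k+4\Lambda^2d/k^2$.

Take $k=\lceil C(\Lambda\sqrt d/\delta+\Lambda^2/\delta^2)\rceil$, and take medians over $O(\log(J/\delta))$ independent pairs $S,S'$. With probability $1-\delta$, this gives numbers $\hat c_j$ with $|\hat c_j-c_j/u_j|\le\delta$ for all $j$.

*Step 4: thresholding.* As in precision sampling [14], compare
$$T=\sum_j\operatorname{sign}(\hat c_j)\mathbf 1[|\hat c_j|\ge1],\qquad T^*=\sum_j\operatorname{sign}(c_j)\mathbf 1[u_j\le|c_j|].$$
The variable $T^*$ has mean $\sum c_j$ and variance at most 1. When Step 3 succeeds, $T=T^*$ unless some $|c_j|/u_j$ lies in $[1-\delta,1+\delta]$. That event has probability at most $3\delta\sum|c_j|\le3\delta$.

Average $T$ over $O(\alpha^{-2})$ independent trials. For small $c$, we have $T=T^*$ in all of them with probability $0.95$. Chebyshev's inequality then gives error $\alpha$ with overall probability $0.9$. The total number of rows is $\sqrt n\,(\alpha^{-1}\log N)^{O(1)}$.

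*Lower bound.* Apply such a matrix to the random frames of Definition 3, with $\rho=1/2$, a rigid motion $g\in\mathcal G$ and $n$ large. The correlation at $g'$ is $x^TM_{g'}y$. By Fact 4, with probability $1-o(1)$ we have $\|x\|\|y\|\le2N$, and
$$|x^TM_{g'}y-\rho\langle M_g,M_{g'}\rangle|\le\alpha N$$
throughout a $(c/n)$-net of $\mathcal G$.

The central columns of $M_g$ give $\|M_g\|_F^2=\Omega(N)$. By Lemma 9 with $K=n$, we therefore have $\langle M_g,M_{g'}\rangle=\Omega(N)$ at the net point nearest to $g$, provided $c$ is small.

Suppose instead that $\operatorname{dist}(g,g')=D/n$ with $D$ large. The set where $|gu-g'u|=O(1/n)$ has area $O(1/D)$. All but $O(N/D)$ pairs of corresponding columns then have disjoint supports, so $\langle M_g,M_{g'}\rangle=O(N/D)$.

For small $\alpha$, maximizing the estimated correlation over the net is thus a scheme with error $O(1/n)$. Theorem 7 gives $m=\Omega(\sqrt n)$. ∎

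## 7. Conclusion

In the random texture model, the cost of measuring affine motion depends only on the integer $\kappa$, up to constant factors. Allowing rotation along with translation raises the cost from logarithmic to $N^{1/4}$, and sparse folding attains that bound. Allowing zoom as well raises it to $N^{1/2}$, which an ordinary low-resolution sensor already attains.

The lower bounds concern nonadaptive measurements at a fixed correlation $\rho<1$. They do not rule out cheaper methods for restricted scenes, such as those with very clean low frequencies. The constants in Theorem 15 are large, and we make no claim about its performance at practical resolutions. The matrix of Theorem 16 is dense. Whether a sparse binary matrix can attain the exponent $1/4$ for arbitrary images remains open.
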